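# The Complexity of the Proximal Mapping for $s$-difference Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $s$-difference penalty $R(\mathbf x)-R(\mathbf x^s)$ is defined for a general regularizer $R$, but its proximal mapping is known only for separable $R$ and two non-separable examples. In this paper, we determine the cost of this mapping for an arbitrary symmetric norm $R$. First, we show that every symmetric norm on $\mathbb R^n$ is within a factor $1-\varepsilon$ of a maximum of $n^{O(1/\sqrt\varepsilon)}$ sorted $\ell_1$ norms. This improves the known exponent $O(1/\varepsilon)$ and is optimal. Next, we prove that $\binom{s+\lceil \varepsilon^{-1/2}\rceil}{s}^{\Theta(1)}$ convex subproblems are necessary and sufficient to solve the proximal problem globally to accuracy $\varepsilon$, whenever $2\le s\le N/2$, where $N$ is the signal length. We also show that the exact problem is a convex program in disguise for sums of Lorentz norms with exponents at most two, and is NP-hard for sums of maxima of two sorted $\ell_1$ norms.

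**Index Terms.** Proximal operator, truncated function, symmetric norm, difference of convex, oracle complexity.

## I. Introduction

### A. Background

Let $\mathbf x^s$ keep the $s$ largest entries of $\mathbf x\in\mathbb R^N$ in magnitude and set the others to zero. Sun et al. [1] replace the constraint $\|\mathbf x\|_0\le s$ by the model
$$\min_{\mathbf x}\ F(\mathbf x)=\phi(\mathbf x)+\rho P(\mathbf x),\qquad P(\mathbf x)=R(\mathbf x)-R(\mathbf x^s).\tag{1}$$
The choice $R=\|\cdot\|_1$ gives the penalty of Gotoh et al. [2], also called the trimmed lasso [3]. In [1], problem (1) is solved by forward-backward splitting (FBS). Each backward step asks for a global minimizer of the nonconvex function
$$E(\mathbf x)=\frac{\|\mathbf x-\mathbf y\|_2^2}{2\lambda}+P(\mathbf x).\tag{2}$$

For separable $R$, problem (2) reduces to scalar problems [1], [4]. Closed forms for $R=\|\cdot\|_2$ and $R=\|\cdot\|_1-a\|\cdot\|_2$ are derived in [1] and offered there as models for other non-separable regularizers. Related symmetric penalties have also been treated individually [5], [6]. This leaves a basic question: *if convex problems involving $R$ are easy, how hard is (2)?*

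A difference of convex (DC) functions can be minimized globally by polyhedral approximation [7], but general convex bodies need exponentially many facets [8], [9]. For symmetric norms, one can use sorted $\ell_1$ norms, also called ordered norms, in place of facets. Andoni et al. [10, Theorem 4.2] reach relative error $\varepsilon$ on $\mathbb R^n$ with $n^{O(\varepsilon^{-1}\log(1/\varepsilon))}$ ordered norms. The construction of Chakrabarty and Swamy [11, Theorem 5.4] has exponent $O(1/\varepsilon)$, the best that we know of. A single ordered norm gives a logarithmic factor [12].

### B. Contributions

Put
$$B(n,\varepsilon)=\binom{n+\lceil\varepsilon^{-1/2}\rceil}{n}.$$
For $n\ge2$ this is at most $n^{O(1/\sqrt\varepsilon)}$, and it is $n^{\Theta(1/\sqrt\varepsilon)}$ when $n\ge1/\varepsilon$.

First, we prove that $B(n,\varepsilon)^{\Theta(1)}$ ordered norms are necessary and sufficient in the approximation problem of [10], [11] (Theorem 1). Second, we prove that (2) costs $B(s,\varepsilon)^{\Theta(1)}$ convex subproblems (Theorem 2). The lower bound holds for norms within a factor $1+4\varepsilon$ of $\|\cdot\|_2$, although $\|\cdot\|_2$ itself has a closed form. Third, we give an exactly solvable class and an explicit NP-hard class (Proposition 3 and Theorem 3). Finally, we carry the scheme over to FBS, to symmetric DC programs and to matrices.

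The main step is Proposition 1, which transfers any approximation of the Euclidean norm to every symmetric norm. It uses Lozanovskii's factorization [13] in its variational form [14], a tool also used to compare unit spheres in [15]. The principle that a $\sqrt\varepsilon$-net gives error $\varepsilon$ comes from [8], [9]. The lower bounds adapt two ideas from norm maximization: hiding a spherical cap [16], and maximizing over sums of segments [17].

### C. Outline and notation

Section II approximates symmetric norms. Section III treats the proximal operator, Section IV treats convergence, and Section V gives extensions. Section VI concludes. The longer proofs are in the appendices.

A function is *symmetric* if it is invariant under permutations and sign changes of the coordinates. All regularizers in [1, Table I] are symmetric. A symmetric norm is nondecreasing in each $|x_i|$. Hence $R(\mathbf x^s)$ is the maximum of $R$ over restrictions of $\mathbf x$ to $s$ coordinates, and is itself a norm.

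Let $\mathcal K_n=\{\mathbf x:x_1\ge\dots\ge x_n\ge0\}$, and let $\mathbf x^\downarrow\in\mathcal K_n$ list the magnitudes of the entries of $\mathbf x$. An *ordered norm* is a function $\langle\mathbf w,\mathbf x^\downarrow\rangle$ with $\mathbf 0\ne\mathbf w\in\mathcal K_n$. Vectors in $\mathbb R^s$ are padded with zeros when used in $\mathbb R^N$. Unit vectors are Euclidean, and $c,C,\varepsilon_0$ denote positive absolute constants.

If $H$ is finite, convex and symmetric, and $\mathbf x\in\mathcal K_n$, then $\partial H(\mathbf x)$ meets $\mathcal K_n$. Indeed, replacing a subgradient $\mathbf g$ by $\mathbf g^\downarrow$ preserves the conjugate $H^*(\mathbf g)$ and does not decrease $\langle\mathbf g,\mathbf x\rangle$. Equality in the Fenchel–Young inequality therefore persists.

## II. Ordered-norm representation for symmetric norms

Let $R$ be a symmetric norm on $\mathbb R^n$, and let $\mathbf z$ have positive entries. Define
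$$\mathbf u(\mathbf z)=\arg\min_{\mathbf u>0}\Big\{R(\mathbf u)-\sum_i z_i^2\log u_i\Big\},\qquad w_i(\mathbf z)=\frac{z_i^2}{u_i(\mathbf z)}.\tag{3}$$
The objective is strictly convex, with compact sublevel sets in the open orthant. Its optimality condition is $\mathbf w(\mathbf z)\in\partial R(\mathbf u(\mathbf z))$.

**Proposition 1.** *Let $Z$ be a finite set of unit vectors with positive entries, and let $\theta>0$. Suppose that every unit $\boldsymbol\zeta\in\mathcal K_n$ satisfies $\langle\mathbf z,\boldsymbol\zeta\rangle\ge\theta$ for some $\mathbf z\in Z$. Then, for every symmetric norm $R$ and every $\mathbf x$,*
$$\theta^2R(\mathbf x)\le\max_{\mathbf z\in Z}\langle\mathbf w(\mathbf z)^\downarrow,\mathbf x^\downarrow\rangle\le R(\mathbf x).$$

*Proof.* Write $\mathbf u=\mathbf u(\mathbf z)$ and $\mathbf w=\mathbf w(\mathbf z)$. Since $\mathbf w\in\partial R(\mathbf u)$, the vector $\mathbf w$ lies in the dual unit ball and $R(\mathbf u)=\langle\mathbf w,\mathbf u\rangle=1$. The dual ball is symmetric, which gives the upper bound.

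For the lower bound, let $\mathbf x\in\mathcal K_n$ with $R(\mathbf x)=1$, and choose $\mathbf g\in\partial R(\mathbf x)\cap\mathcal K_n$. Then $\zeta_i=\sqrt{g_ix_i}$ defines a unit vector in $\mathcal K_n$. For the corresponding $\mathbf z\in Z$, the Cauchy–Schwarz inequality gives
$$\theta^2\le\langle\mathbf z,\boldsymbol\zeta\rangle^2=\Big(\sum_i\sqrt{w_ix_i}\sqrt{g_iu_i}\Big)^2\le\langle\mathbf w,\mathbf x\rangle\langle\mathbf g,\mathbf u\rangle\le\langle\mathbf w^\downarrow,\mathbf x\rangle,$$
because $\langle\mathbf g,\mathbf u\rangle\le R(\mathbf u)=1$. ∎

It remains to cover and pack the sorted part of the Euclidean ball. Entropy bounds for monotone functions and sequences are classical [18], [19]. We need explicit versions for all ranges of the parameters.

**Lemma 1.** *For $n\ge1$ and $0<\varepsilon<1$, one can list at most $B(n,\varepsilon)^C$ vectors, in $B(n,\varepsilon)^C$ arithmetic operations, such that every $\boldsymbol\zeta\in\mathcal K_n$ with $\|\boldsymbol\zeta\|_2\le1$ is within distance $\sqrt\varepsilon$ of one of them. All their entries are at least $c\sqrt{\varepsilon/n}$.*

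**Lemma 2.** *Let $s\ge2$ and $\varepsilon\le\varepsilon_0$. There are a unit vector $\mathbf p_0\in\mathcal K_s$, a set $\Pi\subset\mathcal K_s$ of at least $B(s,\varepsilon)^c$ unit vectors, and a number $\lambda\in[1,C\varepsilon^{-1/4}]$ such that*
$$\|\mathbf p-\mathbf p'\|_2\ge8\sqrt\varepsilon,\qquad\|\mathbf p-\mathbf p_0\|_2^2\le4\lambda\varepsilon$$
*for distinct $\mathbf p,\mathbf p'\in\Pi$. All these vectors have entries at least $1/(3\sqrt s)$. If $s\ge\varepsilon^{-1/2}$, then $\lambda$ is an absolute constant.*

The proofs are in Appendices A and B.

**Theorem 1.** *For every symmetric norm $R$ on $\mathbb R^n$ and $0<\varepsilon<1$, there is a set $W\subset\mathcal K_n$ with $|W|\le B(n,\varepsilon)^C$ such that*
$$(1-\varepsilon)R(\mathbf x)\le\max_{\mathbf w\in W}\langle\mathbf w,\mathbf x^\downarrow\rangle\le R(\mathbf x)\quad\text{for all }\mathbf x\in\mathbb R^n.\tag{4}$$
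*Each element of $W$ is found by solving one problem (3). Conversely, if $R=\|\cdot\|_2$, $n\ge2$ and $\varepsilon\le\varepsilon_0$, then every $W\subset\mathcal K_n$ satisfying (4) has $|W|\ge B(n,\varepsilon)^c$.*

*Proof.* Normalize the vectors of Lemma 1. Every unit $\boldsymbol\zeta\in\mathcal K_n$ is within $\sqrt\varepsilon$ of the line through some resulting $\mathbf z$, so $\langle\mathbf z,\boldsymbol\zeta\rangle^2\ge1-\varepsilon$. Proposition 1 gives (4).

For the converse, taking $\mathbf x=\mathbf w$ in (4) gives $\|\mathbf w\|_2\le1$. Thus every unit vector in $\mathcal K_n$ is within $\sqrt{2\varepsilon}$ of $W$. No $\mathbf w$ is this close to two points of the set $\Pi$ in Lemma 2. ∎

## III. Proximal operator for the $s$-difference of a symmetric norm

Let $R$ be a symmetric norm on $\mathbb R^N$. After a signed permutation, we may assume $\mathbf y\in\mathcal K_N$. The rearrangement inequality then gives $E(\mathbf x^\downarrow)\le E(\mathbf x)$.

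### A. Approximate solution of the proximal operator

We call $\hat{\mathbf x}$ an *$\varepsilon$-proximal point* if
$$E(\hat{\mathbf x})\le E(\mathbf x)+\varepsilon R(\mathbf x^s)\quad\text{for all }\mathbf x\in\mathbb R^N.\tag{5}$$

*Remark 1.* Let $\mathbf x^*$ minimize $E$. Differentiating $E(t\mathbf x^*)$ at $t=1$ gives $\|\mathbf x^*\|_2^2\le\langle\mathbf x^*,\mathbf y\rangle$. So if $R\le\Lambda\|\cdot\|_2$ on $s$-sparse vectors, (5) implies $E(\hat{\mathbf x})\le\min E+\varepsilon\Lambda\|\mathbf y\|_2$.

**Proposition 2.** *Let $\varepsilon\ge0$, and let a compact set $W\subset\mathcal K_s$ satisfy (4) for the restriction of $R$ to $\mathbb R^s$. Among the vectors*
$$\mathbf x_{\mathbf w}=\operatorname{prox}_{\lambda R}(\mathbf y+\lambda\mathbf w),\qquad\mathbf w\in W,\tag{6}$$
*any one of largest Euclidean length is an $\varepsilon$-proximal point.*

*Proof.* The vector $\mathbf x_{\mathbf w}$ minimizes
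$$Q_{\mathbf w}(\mathbf x)=\frac{\|\mathbf x-\mathbf y\|_2^2}{2\lambda}+R(\mathbf x)-\langle\mathbf w,\mathbf x\rangle.$$
Differentiating $Q_{\mathbf w}(t\mathbf x_{\mathbf w})$ at $t=1$ shows that $Q_{\mathbf w}(\mathbf x_{\mathbf w})=(\|\mathbf y\|_2^2-\|\mathbf x_{\mathbf w}\|_2^2)/(2\lambda)$. The longest vector $\hat{\mathbf x}$ therefore has the smallest of these values. By (4), $E\le Q_{\mathbf w}$ for every $\mathbf w$, and for every $\mathbf x$,
$$E(\hat{\mathbf x})\le\min_{\mathbf w}Q_{\mathbf w}(\mathbf x^\downarrow)\le E(\mathbf x^\downarrow)+\varepsilon R(\mathbf x^s)\le E(\mathbf x)+\varepsilon R(\mathbf x^s).\qquad∎$$

*Remark 2.* If $R$ is a maximum of $K$ ordered norms, $K$ evaluations of (6) give an exact solution. For $R=\|\cdot\|_2$, we can take $W$ to be all unit vectors in $\mathcal K_s$. When $\mathbf y\ne\mathbf 0$, the longest vector comes from $\mathbf w=\mathbf y^s/\|\mathbf y^s\|_2$, which recovers [1, Proposition 7].

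### B. The number of convex subproblems

A *query* specifies a closed proper convex function $f$ with $\liminf_{\|\mathbf x\|_2\to\infty}f(\mathbf x)/\|\mathbf x\|_2\ge0$. The oracle returns some minimizer of $f+R$, together with the value and some subgradient of $R$ there. Evaluating $R$, its dual norm or its proximal mapping takes one query, and so does solving (3).

The exponential time hypothesis (ETH) [20] states that, for some $\delta>0$, 3-SAT with $\nu$ variables cannot be solved in time $O(2^{\delta\nu})$.

**Theorem 2.** *The following statements hold.*

*1) For $1\le s\le N$ and $0<\varepsilon<1$, a deterministic algorithm finds an $\varepsilon$-proximal point for any symmetric norm with at most $B(s,\varepsilon)^C$ queries. After a preparation that does not depend on $\mathbf y$ or $\lambda$, its only queries are evaluations of $\operatorname{prox}_{\lambda R}$.*

*2) Let $2\le s\le N/2$ and $\varepsilon\le\varepsilon_0$. Every randomized algorithm that succeeds with probability at least $1/2$ needs $B(s,\varepsilon)^c$ queries in the worst case. This holds even if $\|\cdot\|_2\le R\le(1+4\varepsilon)\|\cdot\|_2$ and $P$ vanishes only on $s$-sparse vectors.*

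*3) Assume ETH. There is $c'>0$ such that, for every sufficiently small fixed $\varepsilon$, no deterministic algorithm finds an $\varepsilon$-proximal point in time $O(N^{c'/\sqrt\varepsilon})$. This holds even if $R$ is given by a program that evaluates it in polynomial time.*

Part 1) follows from Theorem 1 with $n=s$ and Proposition 2. Parts 2) and 3) are proved in Appendix C. The case $s=1$ is different: $R(\mathbf x^1)$ is an ordered norm, so one evaluation of (6) is exact.

*Remark 3.* Part 1) gives a polynomial-time approximation scheme when only values of $R$ are available. Normalize $R(\mathbf e_1)=1$, so that $z_i^2\le u_i(\mathbf z)\le1$, and solve (3) and (6) by the ellipsoid method [21]. If $\mathbf u'$ has objective error $\delta$ in (3) and $r_i=u_i'/u_i$, then $R(\mathbf u')\ge\langle\mathbf w,\mathbf u'\rangle$ gives
$$\sum_i z_i^2(r_i-1-\log r_i)\le\delta.$$
Thus $\delta=c\varepsilon^3/s$ determines each $w_i$ within a factor $1\pm\varepsilon$. Dividing the computed weights by $1+\varepsilon$ gives (4) with $3\varepsilon$. Minimizing each $Q_{\mathbf w}$ within $\delta'$ and selecting by $E$ adds at most $\delta'$ to the error, at a cost polynomial in $\log(1/\delta')$.

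### C. Exact solution of the proximal operator

A *Lorentz norm* has the form $(\sum_i w_i(x_i^\downarrow)^p)^{1/p}$ with $\mathbf 0\ne\mathbf w\in\mathcal K_N$. Examples are the $\ell_p$ norms, the ordered norms and $\|\mathbf x^k\|_2$.

**Proposition 3.** *Let $R$ be a finite sum of Lorentz norms with exponents in $[1,2]$, not necessarily equal. Then minimizing $E$ over $\mathcal K_N$ is a convex program in the variables $(x_1^2,\dots,x_s^2,x_{s+1},\dots,x_N)$.*

*Proof.* Put $\xi_i=x_i^2$ for $i\le s$. The constraints become $\xi_1\ge\dots\ge\xi_s\ge x_{s+1}^2$ and $x_{s+1}\ge\dots\ge x_N\ge0$, which are convex. The terms $(\sqrt{\xi_i}-y_i)^2$ are convex because $y_i\ge0$.

Each Lorentz norm contributes $\psi(r,t)=(r^p+t^p)^{1/p}-r$ to $P$, where
$$r=\Big(\sum_{i\le s}w_i\xi_i^{p/2}\Big)^{1/p},\qquad t=\Big(\sum_{i>s}w_ix_i^p\Big)^{1/p}.$$
For $1\le p\le2$, the function $r$ is concave and $t$ is convex. On $\mathbb R_+^2$, the function $\psi$ is convex, nonincreasing in $r$ and nondecreasing in $t$. The composition is therefore convex. ∎

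Sums of ordered norms and maxima of ordered norms are thus both tractable. Combining the two operations gives a hard problem.

**Theorem 3.** *Minimizing (2) is strongly NP-hard when $R$ is an explicitly given sum of terms, each the maximum of two ordered norms. Unless $\mathrm P=\mathrm{NP}$, an $\varepsilon$-proximal point for this class cannot be found in time polynomial in the input size and $1/\varepsilon$.*

Appendix D contains the reduction.

## IV. Convergence analysis

An approximate backward step need not decrease $F$, so we safeguard it with the proximal DC step of [2]. Write $H(\mathbf x)=R(\mathbf x^s)$ and $\lambda=\beta\rho$, where $\beta$ is the step size. Let $E_k$ be (2) with $\mathbf y^{[k]}=\mathbf x^{[k]}-\beta\nabla\phi(\mathbf x^{[k]})$. Compute an $\varepsilon$-proximal point for $E_k$, and also
$$\tilde{\mathbf x}^{[k]}=\operatorname{prox}_{\lambda R}(\mathbf y^{[k]}+\lambda\mathbf g^{[k]}),\qquad\mathbf g^{[k]}\in\partial H(\mathbf x^{[k]}).$$
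Let $\mathbf x^{[k+1]}$ be whichever of the two has the smaller value of $E_k$.

**Theorem 4.** *Suppose that $\nabla\phi$ is $L$-Lipschitz, $F$ is bounded below and $\beta<1/L$. Every cluster point $\bar{\mathbf x}$ satisfies $\mathbf 0\in\nabla\phi(\bar{\mathbf x})+\rho\partial R(\bar{\mathbf x})-\rho\partial H(\bar{\mathbf x})$. It is also an $\varepsilon$-proximal point for $\mathbf y=\bar{\mathbf x}-\beta\nabla\phi(\bar{\mathbf x})$.*

*Proof.* The function $Q_{\mathbf g^{[k]}}$, formed with $\mathbf y^{[k]}$, is $1/\lambda$-strongly convex, majorizes $E_k$ and equals it at $\mathbf x^{[k]}$. Hence
$$E_k(\mathbf x^{[k+1]})\le E_k(\mathbf x^{[k]})-\|\tilde{\mathbf x}^{[k]}-\mathbf x^{[k]}\|_2^2/(2\lambda).$$
As in [1, Theorem 2], the descent lemma gives
$$F(\mathbf x^{[k+1]})-F(\mathbf x^{[k]})\le\rho\big(E_k(\mathbf x^{[k+1]})-E_k(\mathbf x^{[k]})\big)-\frac{1-\beta L}{2\beta}\|\mathbf x^{[k+1]}-\mathbf x^{[k]}\|_2^2.$$
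Summing shows that $\tilde{\mathbf x}^{[k]}-\mathbf x^{[k]}$ and $\mathbf x^{[k+1]}-\mathbf x^{[k]}$ tend to zero. Moreover,
$$(\mathbf x^{[k]}-\tilde{\mathbf x}^{[k]})/\beta-\nabla\phi(\mathbf x^{[k]})+\rho\mathbf g^{[k]}\in\rho\partial R(\tilde{\mathbf x}^{[k]}).$$
The $\mathbf g^{[k]}$ are bounded and both subdifferentials have closed graphs, so the first claim follows along a subsequence. The second follows by passing to the limit in (5). ∎

## V. Extensions

### A. Nonconvex regularizers and symmetric DC programs

The framework of [1] also admits nonconvex $R$, provided that $P=P_1-P_2$ with $P_1,P_2$ convex. The next result covers this case without homogeneity.

**Theorem 5.** *Let $H:\mathbb R^N\to\mathbb R$ be convex, symmetric and nonconstant. Let $G$ be convex, with $G-\langle\mathbf w,\cdot\rangle$ attaining its minimum at a point $\mathbf x_{\mathbf w}$ for every $\mathbf w$. Suppose that $G-H$ has a minimizer $\mathbf x^*\in\mathcal K_N$, and let $M>0$ satisfy $M\ge H(2\mathbf x^*)-H(\mathbf x^*)$. For $0<\varepsilon<1$, there is a set $W$ of at most $B(N,\varepsilon)^C$ subgradients of $H$, depending only on $H$, $M$ and $\varepsilon$, such that*
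$$\min_{\mathbf w\in W}(G-H)(\mathbf x_{\mathbf w})\le\min(G-H)+\varepsilon M.$$

*Proof.* Multiply the net of Lemma 1 by $\sqrt M$. For each of its points $\mathbf z$, solve (3) with $H$ in place of $R$, and let $W$ collect the vectors $\mathbf w(\mathbf z)$. The minimizers exist because a nonconstant symmetric convex function grows at least linearly.

Choose $\mathbf g\in\partial H(\mathbf x^*)\cap\mathcal K_N$ and put $\zeta_i=\sqrt{g_ix_i^*}$. Then $\boldsymbol\zeta\in\mathcal K_N$ and $\|\boldsymbol\zeta\|_2^2=\langle\mathbf g,\mathbf x^*\rangle\le M$. Some net point $\mathbf z$ therefore has $\|\mathbf z-\boldsymbol\zeta\|_2^2\le\varepsilon M$. For its pair $\mathbf w\in\partial H(\mathbf u)$,
$$(G-H)(\mathbf x_{\mathbf w})\le G(\mathbf x^*)-H(\mathbf u)-\langle\mathbf w,\mathbf x^*-\mathbf u\rangle\le(G-H)(\mathbf x^*)+\langle\mathbf g-\mathbf w,\mathbf x^*-\mathbf u\rangle.$$
Since $g_iu_i+w_ix_i^*\ge2z_i\zeta_i$, the last inner product is at most $\|\mathbf z-\boldsymbol\zeta\|_2^2$. ∎

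Thus one step of the DC algorithm, from each of $N^{O(1/\sqrt\varepsilon)}$ prescribed linearizations, nearly reaches the global minimum. A minimizer can be taken in $\mathcal K_N$ whenever $G$ is symmetric. The same is true for (2), with $H=P_2$ and $G=\|\cdot-\mathbf y\|_2^2/(2\lambda)+P_1$, whenever $P_1$ and $P_2$ are symmetric. This includes every decomposition in [1, Table I].

### B. The rank-constrained problem

The matrix penalty of [1] is $P(\sigma(\mathbf X))$, where $\sigma$ denotes the singular values. Let $\mathbf Y=\mathbf U\operatorname{diag}(\mathbf y)\mathbf V^T$ be a singular value decomposition. By von Neumann's trace inequality, $\|\mathbf X-\mathbf Y\|_F\ge\|\sigma(\mathbf X)-\mathbf y\|_2$. So if $\hat{\mathbf x}$ satisfies (5), then $\mathbf U\operatorname{diag}(\hat{\mathbf x})\mathbf V^T$ satisfies its matrix analogue. One decomposition and $B(s,\varepsilon)^C$ vector problems therefore suffice for every unitarily invariant norm.

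## VI. Conclusion

For a general symmetric norm and $1/\varepsilon\le s\le N/2$, the backward step of $s$-difference regularization costs $s^{\Theta(1/\sqrt\varepsilon)}$ convex subproblems. The same quantity governs the approximation of symmetric norms by ordered norms. These are worst-case results: the constants in the exponents are not optimized, and no numerical efficiency is claimed.

## Appendix A. Proof of Lemma 1

We use the following bounds for positive integers:
$$(1+b/a)^a\le\binom{a+b}{a}\le e^a(1+b/a)^a,\qquad\binom{n+jk}{n}\le\binom{n+k}{n}^j.\tag{A.1}$$
The last one follows from $1+jk/i\le(1+k/i)^j$. It suffices to construct a net of radius $8/k$ and size $\binom{n+k}{k}^C$, and then take $k=8\lceil\varepsilon^{-1/2}\rceil$.

*1) The first $a=\min(n,k)$ entries.* Round them down to multiples of $1/(k\sqrt a)$. The error is at most $1/k$. The multipliers are integers $j_1\ge\dots\ge j_a\ge0$ with sum at most $ka$. The integers $j_i+a-i+1$ are distinct and positive, with sum at most $2ka$. The number of outcomes is thus at most
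$$\frac1{a!}\binom{2ka}{a}\le(2e^2k/a)^a\le\binom{n+k}{k}^5.$$

*2) Heights of the remaining blocks.* Suppose $n>k$. Put $J=\lceil\log_2(n/k)\rceil$ and pad $\boldsymbol\zeta$ with zeros. For $0\le j<J$, block $j$ consists of the indices in $(\ell_j,2\ell_j]$, where $\ell_j=2^jk$.

Let $h_j$ be the smallest of the numbers $2^{-i}/\sqrt k$, $0\le i\le J$, that is at least $\zeta_{\ell_j}$. It exists because $\zeta_k\le1/\sqrt k$. The sequence $(h_j)$ is monotone, so it has at most $4^J$ possible values. Since $\ell_j\zeta_{\ell_j}^2\le2\sum_{\ell_j/2<i\le\ell_j}\zeta_i^2$, we have
$$\sum_j\ell_jh_j^2\le\sum_j\ell_j\big(4\zeta_{\ell_j}^2+4^{-J}/k\big)\le9.$$

*3) One block.* Regard a block as a nonincreasing step function on $(0,\ell]$ with values in $[0,h]$. Rounding its values down to multiples of $h/k$ gives $(h/k)\sum_{i=1}^k\mathbf 1_{(0,t_i]}$, with $L_2$ error at most $h\sqrt\ell/k$.

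Cut $[0,\ell]$ into $k$ equal cells. Cut each cell containing $r\ge1$ of the points $t_i$ into $r$ equal pieces, and move each point to the left end of its piece. A piece holding $r'\le r$ points contributes squared error at most
$$\Big(\frac{r'h}{k}\Big)^2\frac{\ell}{kr}\le\frac{r'h^2\ell}{k^3}.$$
So this step also has total error at most $h\sqrt\ell/k$.

There are $k$ cells and $k$ pieces, and the outcome is determined by the number of points in each. Hence there are at most $16^k$ outcomes. Averaging over unit intervals turns the function into a nonnegative vector without increasing the error.

*4) The net.* The total squared error is at most $(1+4\cdot9)/k^2$. Add $1/(k\sqrt n)$ to each of the $n$ entries. This gives the stated lower bound on the entries, and the radius stays below $8/k$. Steps 2) and 3) have at most $4^J16^{kJ}\le\binom{n+k}{k}^C$ outcomes, by (A.1). All the integer data above can be enumerated directly. ∎

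## Appendix B. Proof of Lemma 2

Put $\gamma=1/4$, $\kappa=\sqrt\gamma/1200$ and $k=\lfloor\kappa/\sqrt\varepsilon\rfloor$. For small $\varepsilon_0$ we have $k\ge\max\{1,\kappa/(2\sqrt\varepsilon)\}$. Define
$$a=\min(k,\lfloor s/2\rfloor),\quad J=\Big\lfloor\log_2\Big(1+\frac s{2a}\Big)\Big\rfloor,\quad n=aJ,\quad q=1+\lfloor(k/a)^{1/4}\rfloor.$$
Starting at index $1$, take consecutive blocks $I_0,\dots,I_{2n-1}$ of lengths $|I_t|=2^{\lfloor t/(2a)\rfloor}$. Their total length is $2a(2^J-1)\le s$. With $h_t=2^{-t/(4a)}$, we have
$$\tfrac12\le|I_t|h_t^2\le1,\qquad h_{t-1}/h_t\ge1+1/(6a).$$

For a word $\xi\in\{0,\dots,q-1\}^n$, define a vector in $\mathbb R^s$ by
$$\mathbf v(\xi)=\sqrt{n/s}\,\mathbf 1+\sum_{t=0}^{2n-1}h_t\mathbf 1_{I_t}+\frac1{6k}\sum_{j=1}^n\xi_jh_{2j-1}\mathbf 1_{I_{2j-1}}.$$
Since $\xi_j\le k/a$, it lies in $\mathcal K_s$, and $\sqrt n\le\|\mathbf v(\xi)\|_2\le3\sqrt n$. Let $\mathbf p(\xi)$ be its normalization and let $\mathbf p_0=\mathbf p(0)$. All entries of $\mathbf p(\xi)$ are at least $1/(3\sqrt s)$. Also,
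$$\|\mathbf p(\xi)-\mathbf p_0\|_2\le2\|\mathbf v(\xi)-\mathbf v(0)\|_2/\sqrt n\le(q-1)/(3k).$$
Therefore $\lambda=(q-1)^2/\kappa^2$ has the required properties. If $s\ge\varepsilon^{-1/2}$, then $a=k$ and $q=2$.

Next, let $\mathbf v,\mathbf v'$ come from words at Hamming distance $\Delta$. Then
$$\|\mathbf v-\mathbf v'\|_2^2\ge\Delta/(72k^2).\tag{A.2}$$
Put $d=\|\mathbf p-\mathbf p'\|_2$. The vectors $\mathbf v,\mathbf v'$ agree on the even blocks, where their common restriction has length at least $\sqrt{n/2}$. Hence $\big|\|\mathbf v\|_2^{-1}-\|\mathbf v'\|_2^{-1}\big|\le d\sqrt{2/n}$, and
$$\|\mathbf v-\mathbf v'\|_2\le\|\mathbf v\|_2\big(d+\|\mathbf v'\|_2\,d\sqrt{2/n}\big)\le16\sqrt n\,d.$$
If $\Delta\ge\gamma n$, this gives $d\ge\sqrt\gamma/(140k)\ge8\sqrt\varepsilon$.

A Hamming ball of radius $n/4$ contains at most $2^{0.82n}(q-1)^{n/4}\le q^{5n/6}$ words. Greedy selection therefore gives at least $q^{n/6}$ words at mutual distance at least $n/4$. Let $\Pi$ be their image under $\mathbf p$.

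If $2k\le s$, then $a=k$ and $J\ge c\log(e(1+s/k))$. Otherwise $a\ge s/3$, $J\ge1$ and $\log q\ge c\log(e(1+k/s))$. In both cases (A.1) gives $\log|\Pi|\ge c\log\binom{s+k}{k}$. Since $\lceil\varepsilon^{-1/2}\rceil\le Ck$, the last bound in (A.1) completes the proof. ∎

## Appendix C. Proof of Theorem 2, parts 2) and 3)

*1) The norms.* Take $\mathbf p_0,\Pi,\lambda$ from Lemma 2 and put $\eta=8\varepsilon$. Let $R_0=\|\cdot\|_2$, and for $\mathbf p\in\Pi$ let
$$R_{\mathbf p}(\mathbf x)=\tfrac12\|\mathbf x\|_2+\tfrac12\max\big\{\|\mathbf x\|_2,\ (1+\eta)\langle\mathbf p,\mathbf x^\downarrow\rangle\big\}.$$
This is a symmetric norm between $R_0$ and $(1+4\varepsilon)R_0$. Its $s$-difference is at least half that of $R_0$, so it vanishes only on $s$-sparse vectors. Write $E_0$ and $E_{\mathbf p}$ for the corresponding objectives, and define
$$U_{\mathbf p}=\{\mathbf x:(1+\eta)\langle\mathbf p,\mathbf x^\downarrow\rangle>\|\mathbf x^s\|_2\}.$$
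Outside $U_{\mathbf p}$ we have $R_{\mathbf p}=R_0$ and $E_{\mathbf p}=E_0$. If $\mathbf x\in U_{\mathbf p}$, then $\bar{\mathbf x}=(\mathbf x^s)^\downarrow/\|\mathbf x^s\|_2$ satisfies
$$\|\bar{\mathbf x}-\mathbf p\|_2<\sqrt{2\eta}=4\sqrt\varepsilon.\tag{A.3}$$
The sets $U_{\mathbf p}$ are therefore disjoint.

*2) Location of the solutions.* Let $\mathbf y=(\mathbf p_0,\mathbf t)\in\mathcal K_N$, where $\mathbf t$ has $s$ entries equal to $1/(3\sqrt s)$, followed by zeros. By Remark 2, $E_0$ attains its minimum $e_0$ at $(\alpha\mathbf p_0,\mu\mathbf t)$, where
$$\mu=1-\frac{\lambda}{\sqrt{(1+\lambda)^2+1/9}}\in(0,1),\qquad\alpha=(1+\lambda)\mu\ge1.$$
Consider $\mathbf x=(\alpha\mathbf p,\mu\mathbf t)\in\mathcal K_N$. Expanding the square gives
$$E_0(\mathbf x)=e_0+\alpha\|\mathbf p-\mathbf p_0\|_2^2/(2\lambda)\le e_0+2\varepsilon\alpha.$$
Since $\eta(1+\lambda)^2\le C\sqrt\varepsilon$, a small choice of $\varepsilon_0$ ensures that
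$$\|\mathbf x\|_2=\alpha\sqrt{1+\frac1{9(1+\lambda)^2}}\ge(1+\eta)\alpha.$$
Thus $R_{\mathbf p}(\mathbf x)=R_0(\mathbf x)$, whereas $R_{\mathbf p}(\mathbf x^s)=(1+4\varepsilon)\alpha$. Consequently,
$$E_{\mathbf p}(\mathbf x)+\varepsilon R_{\mathbf p}(\mathbf x^s)\le e_0-2\varepsilon\alpha+\varepsilon(1+4\varepsilon)\alpha\le e_0-\varepsilon/2.\tag{A.4}$$
Every $\varepsilon$-proximal point for $R_{\mathbf p}$ must therefore lie in $U_{\mathbf p}$.

*3) The query bound.* Fix an oracle for $R_0$. If it returns a point outside $U_{\mathbf p}$, its entire answer is valid for $R_{\mathbf p}$, because $R_{\mathbf p}\ge R_0$ with equality at that point. Let the oracle for $R_{\mathbf p}$ give the same answer in that case.

Fix the random bits of an algorithm that makes at most $T$ queries, and run it on $R_0$. The returned points and the output meet at most $T+1$ of the sets $U_{\mathbf p}$. For every other $\mathbf p$, the run on $R_{\mathbf p}$ is identical and its output is wrong. The success probability for uniform $\mathbf p\in\Pi$ is thus at most $(T+1)/|\Pi|$. Hence $T\ge|\Pi|/2-1$, which proves part 2) after decreasing $c$ and $\varepsilon_0$.

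*4) The time bound.* There are binary codes of constant rate that can be encoded, and decoded from a constant fraction of errors, in polynomial time [22]. Use such a code in Appendix B in place of the greedy one. Take $\gamma$ to be half its correctable fraction, and define $\kappa$ and $k$ accordingly.

Let $\varphi$ be a 3-CNF formula with $\nu\ge k$ variables. Encode its assignments, padding with zeros to a length $n=kJ\le C\nu$. The padded code corrects $\gamma n$ errors. Take $s=2k(2^J-1)$ and $N=2s$, so that $a=k$ and $q=2$. Let $R_\varphi$ be the maximum of $R_0$ and all $R_{\mathbf p(\xi)}$ for which $\xi$ encodes a satisfying assignment. This is a symmetric norm.

To evaluate $R_\varphi(\mathbf x)$, it suffices to find the codeword $\xi$ with $\mathbf x\in U_{\mathbf p(\xi)}$, if there is one, and test its assignment. Try every $\theta$ in a grid of mesh $\sqrt{\varepsilon n}$ on $[\sqrt n,3\sqrt n]$. By (A.3), one of them satisfies $\|\theta\bar{\mathbf x}-\mathbf v(\xi)\|_2\le13\sqrt{\varepsilon n}$. The word $\xi'\in\{0,1\}^n$ whose vector $\mathbf v(\xi')$ is nearest to $\theta\bar{\mathbf x}$ can be found block by block. By (A.2), it differs from $\xi$ in at most $72\cdot26^2k^2\varepsilon n<\gamma n$ places. Decoding recovers $\xi$, so $R_\varphi$ can be evaluated in polynomial time.

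If $\varphi$ is satisfiable, disjointness of the sets $U_{\mathbf p}$ shows that (A.4) holds for $R_\varphi$. Every $\varepsilon$-proximal point then lies in some $U_{\mathbf p(\xi)}$ with $\xi$ encoding a satisfying assignment, which the same procedure finds. The slack in (A.4) and in the decoding bound allows rounding to polynomially many bits.

Finally, $N\le4k\,2^{C\nu/k}$. An algorithm with running time $O(N^{c'/\sqrt\varepsilon})$ would thus solve 3-SAT in time $2^{O((c'+\sqrt\varepsilon)\nu)}$. For small $c'$ and $\varepsilon$, this contradicts ETH. ∎

## Appendix D. Proof of Theorem 3

We reduce from unweighted Max-Cut, which is NP-hard [23]. Given a graph with $n$ vertices and $m\ge1$ edges, put $s=3m$, $N=s+1$ and $\lambda=1$.

Orient the edges and give each edge three consecutive coordinates. For a vertex $v$, let $\mathbf d_v\in\mathbb R^N$ equal $(1,-2,1)$ on its outgoing edges, $(-1,2,-1)$ on its incoming edges, and zero elsewhere. For a vertex set $S$, the sum $\mathbf d_S=\sum_{v\in S}\mathbf d_v$ satisfies
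$$\|\mathbf d_S\|_2^2=6\operatorname{cut}(S)\le2s.$$

Let $a_i=5(N+1-i)$ and
$$R(\mathbf x)=\sum_v\max\big\{\langle\mathbf a+\mathbf d_v,\mathbf x^\downarrow\rangle,\ \langle\mathbf a+\mathbf e_N,\mathbf x^\downarrow\rangle\big\}.$$
All the weight vectors lie in $\mathcal K_N$. For $\mathbf x\in\mathcal K_N$,
$$P(\mathbf x)=5nx_N+\sum_v\Big(\max\{\langle\mathbf d_v,\mathbf x\rangle,x_N\}-\max\{\langle\mathbf d_v,\mathbf x\rangle,0\}\Big).$$

Put $T=100ns$ and $y_i=T(N+1-i)$. Then $\langle\mathbf d_v,\mathbf y\rangle=0$ and $E(\mathbf y)=6nT$. Since $P\ge0$, every minimizer has the form $\mathbf y+\mathbf h$ with $\|\mathbf h\|_2\le r:=\sqrt{12nT}$.

We have $(1+\sqrt{2s})r<T$. On this ball, therefore, $\mathbf y+\mathbf h\in\mathcal K_N$ and $\langle\mathbf d_v,\mathbf h\rangle\le T+h_N$ for every $v$. It follows that
$$E(\mathbf y+\mathbf h)=\min_S\Big\{\tfrac12\|\mathbf h\|_2^2+6n(T+h_N)-\langle\mathbf d_S,\mathbf h\rangle\Big\}.$$
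For fixed $S$, the expression in braces is minimized at $\mathbf h=\mathbf d_S-6n\mathbf e_N$, which lies in the ball. Hence
$$\min E=6nT-18n^2-3\max_S\operatorname{cut}(S).$$

All input numbers are polynomially bounded integers, which proves strong NP-hardness. The function $R(\mathbf x^s)$ is also polynomially bounded on the ball. An inverse-polynomial $\varepsilon$ in (5) therefore determines $\min E$ within $1$, and hence determines the size of the maximum cut. ∎
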